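\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{mythm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{myprop}{Proposition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycoro}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{The Exact Limit of Steady-State Variance Reduction\\ by Kalman Gradient Descent on Quadratics}
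\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how far Kalman Gradient Descent can reduce the variance of its iterates. The setting is a quadratic with Hessian $H>0$, additive i.i.d.\ gradient noise with covariance $\Sigma>0$, a constant scalar stepsize $\alpha$, and a constant matrix gain. Some gain has stationary covariance strictly below a given $X>0$ if and only if
\[
\tr(X^{-1}H^{-1}\Sigma H^{-1})<\frac{2}{\alpha}\tr H^{-1},
\]
and the gain can then be taken from a steady-state Kalman filter. When $\Sigma$ is proportional to $H$, the least stationary loss is governed by the harmonic mean of the eigenvalues of $H$, whereas every scalar gain is limited by their arithmetic mean. In that case a symmetric gain comes within a constant factor of the limit, at a cost in speed that depends only on the ratio of the harmonic mean to the smallest eigenvalue. Our gains are built from $H$ and $\Sigma$. We also bound the covariance for a class of higher-order filters, and give a local version of the characterization for non-convex objectives with decreasing stepsizes and gains.
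\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Gradient noise keeps stochastic gradient descent (SGD) at a distance from the minimizer. \citet{vuckovic} proposed to suppress this noise by passing the gradients through a Kalman filter, and studied the convergence of the resulting method, Kalman Gradient Descent (KGD). That work does not quantify the benefit to the iterates. For a scalar gain, KGD is a momentum method, and smoothing the gradients by momentum is known not to lower the stationary loss to first order in the stepsize \citep{yuan,mandt,yaida}. However, a Kalman gain is in general a matrix, which need not commute with the Hessian and need not be symmetric.

We ask what the best such matrix can achieve. Except in the last item below, we work with a strongly convex quadratic, additive i.i.d.\ noise of positive definite covariance, and constant parameters. Our contributions are:
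\begin{itemize}
\item A trace inequality that holds for the stationary covariance under every gain, and a construction of Kalman gains showing that it is the only obstruction;
\item The exact infimum of the stationary loss, which can be below that of every scalar gain by an unbounded factor, and the exact optimal convergence rate for small stepsizes;
\item For noise covariance proportional to the Hessian, a symmetric block-diagonal gain that nearly attains the optimal loss with a non-asymptotic guarantee;
\item Lower bounds for KGD with momentum, for a class of higher-order filters, and for Distributed KGD on block-diagonal Hessians;
\item The same characterization near a non-degenerate minimum of a non-convex function, for polynomially decreasing stepsizes and gains proportional to them.
\end{itemize}
The constructions use the Hessian and the noise covariance. They mark the limit of what tuning the filter can achieve, and we do not address how to learn such a gain.

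Section~\ref{sec:setup} describes the dynamics and the set of Kalman gains. Section~\ref{sec:analysis} contains the main theorems, and Section~\ref{sec:extensions} their extensions. We review earlier work in Section~\ref{sec:related}, work out two examples in Section~\ref{sec:examples}, and conclude in Section~\ref{sec:conclusion}. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Problem Setup}\label{sec:setup}
For symmetric matrices, $A<B$ and $A\le B$ mean that $B-A$ is positive definite and positive semidefinite, respectively. Matrix norms are operator norms.

\begin{assump}\label{assump:main}
The objective is $f(x)=\frac12x^THx$ on $\R^n$ with $H>0$. The stochastic gradient is $g(x;\xi)=\nabla f(x)+\xi$, where the $\xi_t$ are i.i.d.\ with mean zero and covariance $\Sigma>0$. The stepsize $\alpha>0$ is constant.
\end{assump}

We write $\mu=\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $H$, and set
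\[
h:=\frac{n}{\tr H^{-1}},\qquad \Sigma_*:=H^{-1}\Sigma H^{-1}.
\]
Thus $h$ is the harmonic mean of the eigenvalues, and $\mu\le h\le n\mu$. The case $\Sigma=\sigma^2H$ is of special interest, because this relation holds at the optimum of a well-specified likelihood model.

\subsection{Closed-Loop Dynamics}
KGD with gain $K\in\R^{n\times n}$ and deterministic initial values $x_0,v_0$ is the recursion
\begin{equation}\label{eq:kgd}
v_{t+1}=(I-K)v_t+Kg(x_t;\xi_t),\qquad x_{t+1}=x_t-\alpha v_{t+1}.
\end{equation}
Under Assumption~\ref{assump:main} it is a linear system in $(x_t,v_t)$. Let $\rho_K$ be the spectral radius of its transition matrix.

\begin{mydef}
A gain $K$ is \textbf{stabilizing} if $\rho_K<1$. Its \textbf{stationary covariance} and \textbf{stationary loss} are then
\[
X_K:=\lim_{t\to\infty}E[x_tx_t^T],\qquad J_K:=\lim_{t\to\infty}E[f(x_t)]=\tfrac12\tr(HX_K).
\]
\end{mydef}

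A stabilizing gain is invertible, since $b^TK=0$ would make $b^Tv_t$ constant. The choice $K=I$ is SGD. For $K=\beta I$, eliminating $v_t$ gives $x_{t+1}=x_t+(1-\beta)(x_t-x_{t-1})-\alpha\beta g(x_t;\xi_t)$, which is the stochastic heavy ball method.\footnote{\citet[Appendix A.3]{vuckovic} argues that the two methods differ. That argument does not allow for rescaling the auxiliary variable by $-\alpha$.}

\subsection{Kalman Gains}
The filter of KGD models the gradient as a random walk with increment covariance $Q_t$, observed in noise of covariance $R$. The gradient block $P_t$ of its predicted error covariance evolves independently of the other blocks:
\begin{equation}\label{eq:riccati}
K_t=P_t(P_t+R)^{-1},\qquad P_{t+1}=(I-K_t)P_t+Q_t.
\end{equation}
We call $K$ a \textbf{Kalman gain} if it comes from a constant solution of \eqref{eq:riccati} with $P,Q,R>0$. \citet{vuckovic} runs the filter with multiples of the identity, which give scalar gains, and phrases the convergence analysis for positive definite matrix gains. We treat $Q$ and $R$ as free design parameters.

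\begin{mylemma}\label{lem:gains}
A matrix $K$ is a Kalman gain if and only if it is diagonalizable with all eigenvalues in $(0,1)$. The product $KR$ is always symmetric, and a symmetric Kalman gain can be obtained with $R=I$.
\end{mylemma}
\begin{proof}
For a Kalman gain, $R^{-1/2}KR^{1/2}=\tilde P(\tilde P+I)^{-1}$ with $\tilde P=R^{-1/2}PR^{-1/2}$. This matrix is symmetric with eigenvalues in $(0,1)$. Conversely, if $K=U\Lambda U^{-1}$ with $\Lambda$ diagonal, take $R=UU^T$, $P=U\Lambda(I-\Lambda)^{-1}U^T$ and $Q=U\Lambda^2(I-\Lambda)^{-1}U^T$. For symmetric $K$, choose $U$ orthogonal.
\end{proof}

\section{Analysis}\label{sec:analysis}
We first characterize the covariances that can be reached. We then show that three natural restrictions on the gain each remove a benefit, and finally we account for the speed of convergence.

\subsection{Variance}
\begin{mythm}[Attainable Covariances]\label{thm:main}
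Suppose Assumption~\ref{assump:main} holds.
\begin{enumerate}[(a)]
\item \emph{(Lower Bound)} Every stabilizing $K\in\R^{n\times n}$ has $X_K>0$, and $X=X_K$ satisfies
\begin{equation}\label{eq:budget}
\tr(X^{-1}\Sigma_*)\le\frac2\alpha\tr H^{-1}.
\end{equation}
\item \emph{(Attainment)} Every $X>0$ with equality in \eqref{eq:budget} is the limit of $X_K$ along a sequence of stabilizing Kalman gains. If $X$ is a multiple of $H^{-1}$, these gains can be taken symmetric.
\end{enumerate}
Consequently, given $X>0$, a stabilizing gain with $X_K<X$ exists if and only if \eqref{eq:budget} holds strictly, and it can then be taken to be a Kalman gain.
\end{mythm}
\begin{proof}
Part (a) is Corollary~\ref{coro:kgd} in Appendix~\ref{app:lower}, and part (b) follows from Proposition~\ref{prop:attain} in Appendix~\ref{app:attain}. If $X_K<X$, then $X^{-1}<X_K^{-1}$ and (a) gives the strict inequality. If the inequality is strict, then $cX$ gives equality for some $c<1$, and we apply (b) to $cX$.
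\end{proof}

The inequality has a statistical meaning. A Newton step based on the average of $m$ stochastic gradients has covariance $\Sigma_*/m$. The eigenvalues of $X^{-1}\Sigma_*$ are therefore effective sample sizes in $n$ directions, and \eqref{eq:budget} bounds their sum. For stable SGD the sum is already $\frac2\alpha\tr H^{-1}-n$, by Theorem~\ref{thm:filters} below. So the filter adds at most $n$ samples in total, but by part (b) it can redistribute the samples among directions in any way.

\begin{mycoro}[Optimal Loss]\label{coro:loss}
Under Assumption~\ref{assump:main}, for every weight $W>0$,
\[
\inf_K\tr(WX_K)=\frac\alpha2\cdot\frac{\big(\tr (W^{1/2}\Sigma_*W^{1/2})^{1/2}\big)^2}{\tr H^{-1}}.
\]
The infimum is the same over all stabilizing gains and over stabilizing Kalman gains. If $\Sigma=\sigma^2H$, then
\begin{equation}\label{eq:jstar}
J_*:=\inf_KJ_K=\frac{\alpha\sigma^2nh}{4},
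\end{equation}
and this value is approached by symmetric Kalman gains.
\end{mycoro}
\begin{proof}
Put $Y=W^{1/2}XW^{1/2}$ and $S=W^{1/2}\Sigma_*W^{1/2}$, so that $\tr(Y^{-1}S)=\tr(X^{-1}\Sigma_*)$. The Cauchy--Schwarz inequality gives $(\tr S^{1/2})^2\le\tr(Y)\tr(Y^{-1}S)$, with equality when $Y$ is a multiple of $S^{1/2}$. Now use Theorem~\ref{thm:main}. For $W=H$ and $\Sigma=\sigma^2H$ we have $S=\sigma^2I$, so the optimal $X$ is a multiple of $H^{-1}$.
\end{proof}

\subsection{Restricted Gains}
\begin{myprop}\label{prop:restricted}
Suppose Assumption~\ref{assump:main} holds and $K$ is stabilizing.
\begin{enumerate}[(a)]
\item If $K$ is symmetric, then $\tr X_K\ge\frac\alpha2\tr(H^{-1}\Sigma)$.
\item If $K$ is symmetric and commutes with $H$, then $J_K\ge\frac\alpha4\tr\Sigma$ and $\rho_K\ge\frac{1-\alpha\mu}{1+\alpha\mu}$.
\item If $\Sigma$ commutes with $H$ and $K$ is a Kalman gain with $R=\Sigma$, then $X_K\ge\frac\alpha2H^{-1}\Sigma$.
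\end{enumerate}
\end{myprop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The three variance bounds are the values of plain SGD to first order in $\alpha$. By (a), a symmetric gain cannot lower the mean squared distance below this value, although it can lower the loss. For $\Sigma=\sigma^2H$, the loss bound in (b) is \eqref{eq:jstar} with the arithmetic mean of the eigenvalues in place of $h$. Part (c) says that, when $\Sigma$ commutes with $H$, a filter that is told the \emph{true} noise covariance gains nothing to first order, whatever $Q$ is.

\subsection{Speed}
The gains in Theorem~\ref{thm:main}(b) tend to zero, so they converge slowly. Since a smaller stepsize also trades speed for variance, we need to know whether the benefit survives at a fixed speed.

\begin{mythm}[Optimal Rate]\label{thm:rate}
Under Assumption~\ref{assump:main}, every gain satisfies $\rho_K\ge\frac{1-\alpha h}{1+\alpha h}$. If $\alpha h<1$, equality holds for some symmetric Kalman gain.
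\end{mythm}

A spectral radius does not control transients. The next result does, and it nearly attains the optimal loss at the same time.

\begin{mythm}[Near-Optimal Loss in Finite Time]\label{thm:fast}
Suppose Assumption~\ref{assump:main} holds with $\Sigma=\sigma^2H$ and $\alpha\mu\le1$. For $0<\eta\le\frac14$ put
\[
D=\Big\lceil\frac{2h}{\eta\mu}\Big\rceil,\qquad \delta=\frac{\eta^2}{8D^5}\,\alpha\mu .
\]
There is a symmetric Kalman gain $K$ with $\rho_K^2\le1-\delta$ such that, for $v_0=0$ and all $x_0$ and $t$,
\[
E[f(x_t)]\le 2e^{-\delta t}f(x_0)+(1+10\eta)J_*.
\]
In a suitably ordered orthonormal eigenbasis of $H$, this gain is block-diagonal with blocks of size at most $D$.
\end{mythm}
\begin{proof}[Proof of Theorems~\ref{thm:rate} and~\ref{thm:fast}]
See Appendix~\ref{app:speed}.
\end{proof}

SGD contracts at a rate of order $\alpha\mu$ at best. The slowdown in Theorem~\ref{thm:fast} therefore depends only on $\eta$ and $h/\mu$, with no further dependence on the dimension or the condition number. We have not optimized the exponents.

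\section{Extensions}\label{sec:extensions}
\subsection{Momentum \& Higher-Order Filters}
Replace the first equation of \eqref{eq:kgd} by a filter with state $w_t\in\R^d$:
\begin{equation}\label{eq:filter}
w_{t+1}=Fw_t+Bg(x_t;\xi_t),\qquad v_{t+1}=Cw_t+K_0\,g(x_t;\xi_t).
\end{equation}

\begin{assump}\label{assump:filter}
The pair $(F,B)$ is controllable, $I-F$ and $K_0$ are invertible, and $K_0+C(I-F)^{-1}B=I$.
\end{assump}

The last condition says that the steady-state output for a constant gradient is that gradient. The \textbf{zeros} of the filter are the eigenvalues $\zeta_1,\dots,\zeta_d$ of $Z:=F-BK_0^{-1}C$.

\begin{mythm}[General Filters]\label{thm:filters}
Suppose Assumptions~\ref{assump:main} and~\ref{assump:filter} hold and the transition matrix of $(x_t,w_t)$ has spectral radius below one. Then the stationary covariance $X$ of $x_t$ is positive definite and
\[
\tr(X^{-1}\Sigma_*)\le\frac2\alpha\tr H^{-1}-n+\sum_{j=1}^d\frac{1+\zeta_j}{1-\zeta_j}.
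\]
Equality holds for SGD, where $d=0$.
\end{mythm}
\begin{proof}
This is contained in Lemma~\ref{lem:sumrule} in Appendix~\ref{app:lower}.
\end{proof}

Thus a filter changes the bound only through its zeros. For example, KGD with momentum steps along $m_{t+1}=\beta m_t+(1-\beta)v_{t+1}$, where $0<\beta<1$ and $v_t$ is as in \eqref{eq:kgd}. With the state $w_t=(v_t,m_t)$ and $K$ invertible, Assumption~\ref{assump:filter} holds and $Z$ is strictly block upper triangular. All $2n$ zeros vanish, so momentum adds only $n$ to the right side of \eqref{eq:budget}.

\subsection{Distributed KGD}
Distributed KGD filters groups of coordinates separately, so its gain is block-diagonal.

\begin{mycoro}\label{coro:dist}
Suppose Assumption~\ref{assump:main} holds, $\Sigma=\sigma^2H$, and $H$ is block-diagonal. Let its $b$-th block have size $n_b$ and harmonic mean eigenvalue $h_b$. The infimum of $J_K$ over stabilizing gains with the same block structure is $\frac{\alpha\sigma^2}{4}\sum_bn_bh_b$.
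\end{mycoro}
\begin{proof}
Each block is an instance of \eqref{eq:kgd}, and the losses add. Apply Corollary~\ref{coro:loss} to each block.
\end{proof}

For $H=\diag(\mu,1,\dots,1)$ and blocks of size at most $D<n$, this infimum is at least $\alpha\sigma^2(n-D)/4$, while $J_*\le\alpha\sigma^2n^2\mu/4$. As $\mu\to0$ the ratio diverges and $h/\mu\to n$. Hence the linear dependence of the block size on $h/\mu$ in Theorem~\ref{thm:fast} is necessary.

\subsection{Non-Convex Objectives}
The convergence theorem of \citet{vuckovic} concerns smooth non-convex objectives and Robbins--Monro stepsizes. Our characterization has a local counterpart in that setting.

\begin{mythm}[Decreasing Stepsizes]\label{thm:local}
Let $f$ be $C^3$ with $\nabla f(0)=0$ and $\nabla^2f(0)=H>0$, and let the noise be as in Assumption~\ref{assump:main}. Run \eqref{eq:kgd} with stepsizes $\alpha_t=(t+t_0)^{-\theta}$, where $\frac12<\theta<1$, and gains $K_t=\alpha_tG$. Call $G$ \textbf{admissible} if all eigenvalues of $\left[\begin{smallmatrix}0&-I\\GH&-G\end{smallmatrix}\right]$ have negative real part.
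\begin{enumerate}[(a)]
\item For each admissible $G$ there is a matrix $Y_G>0$ with the following property. Given $\veps>0$, if $(x_0,v_0)$ is small enough and $t_0$ is large enough, there are an event $\mathcal E$ of probability at least $1-\veps$ and centered random vectors $\tilde x_t$ such that
\[
E\big[\|x_t-\tilde x_t\|1_{\mathcal E}\big]=\calO(\alpha_t),\qquad \Cov(\tilde x_t)/\alpha_t\to Y_G.
\]
\item Every admissible $G$ satisfies $\tr(Y_G^{-1}\Sigma_*)\le2\tr H^{-1}$.
\item Every $Y>0$ with $\tr(Y^{-1}\Sigma_*)=2\tr H^{-1}$ is a limit of matrices $Y_G$. These $G$ can be chosen so that, for large $t_0$, the gains $K_t$ solve \eqref{eq:riccati} with $P_t,Q_t,R>0$.
\end{enumerate}
\end{mythm}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\section{Related Work}\label{sec:related}
The stationary behaviour of scalar momentum is well understood \citep{yuan,mandt,yaida,gitman}, and the scalar case of Proposition~\ref{prop:restricted}(b) is known. The closest lower bounds are those of \citet{mohammadi}, who bound the product of settling time and noise amplification for two-step momentum methods; see also \citet{vanscoy}. These works include Nesterov-type methods and do not assume that the Hessian is known. Their coefficients are scalars, so the dynamics split along the eigenvectors of $H$. Theorem~\ref{thm:main} treats gains for which this splitting fails, and determines the whole set of covariances that can be beaten. To our knowledge neither \eqref{eq:budget} nor its converse has appeared before.

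Matrix momentum was used by \citet{orr} and \citet{devraj} to imitate Newton's method. With stepsizes of order $1/t$, the method of \citet{devraj} attains the covariance $\Sigma_*/t$, as does iterate averaging \citep{polyak}. Their momentum responds to a constant gradient $g$ with a multiple of $H^{-1}g$, so it acts as a preconditioner. A Kalman filter responds with $g$ itself, and this is the source of the constraint \eqref{eq:budget}.

Several of our tools come from elsewhere. The question of which covariances feedback can assign goes back to \citet{hotz}. The identity between poles and zeros in Lemma~\ref{lem:sumrule} is a matrix form of the classical formula for the velocity constant \citep{truxal}. Equalizing a diagonal in order to share damping among modes is the idea behind optimal non-reversible diffusions \citep{lelievre}, and our constructions in Appendix~\ref{app:speed} borrow it. Related design problems choose the friction matrix of a second-order system \citep{freitas,chak}, whereas a gain acts as an inverse mass at fixed friction. Lemma~\ref{lem:basis} adds a positivity requirement to the zero-diagonal theorem for traceless matrices \citep[see][]{fillmore}, and Lemma~\ref{lem:ff} is due to \citet{fisher}. The scaling $K_t=\alpha_tG$ was studied for scalar $G$ by \citet{gadat}, and the linearization in Theorem~\ref{thm:local}(a) is standard \citep{pelletier}.

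\section{Examples}\label{sec:examples}
Both examples take $\Sigma=\sigma^2H$, and both are calculations rather than simulations.

\subsection{A 2D Problem}\label{sec:2d}
Let $n=2$, $\alpha h<1$ and $c=(\lambda_2-\lambda_1)/(\lambda_2+\lambda_1)$. In Appendix~\ref{app:speed} we show that the rate-optimal gain of Theorem~\ref{thm:rate} has loss
\begin{equation}\label{eq:2d}
J_K=\big[1+c^2+c^4+\alpha^2h^2(1+5c^2+5c^4)\big]J_*.
\end{equation}
Take $H=\Sigma=\diag(1,10^4)$ and $\alpha=10^{-4}$. By Proposition~\ref{prop:restricted}(b), every stabilizing scalar gain has $J_K>0.25$ and $1-\rho_K<2\cdot10^{-4}$. The matrix gain has $J_K<3\cdot10^{-4}$ and $1-\rho_K>3.99\cdot10^{-4}$. It divides the loss by more than $800$ and also improves the rate.

\subsection{Power-Law Spectra}
Let $H$ have eigenvalues $i^{-q}$ for $i=1,\dots,n$, where $q>1$. Then $\mu=n^{-q}$ and $\tr H\ge1$. Also $h/\mu\le q+1$, because $\tr H^{-1}\ge n^{q+1}/(q+1)$. To compare methods with different stepsizes, we use the product of the loss and the settling time $1/(1-\rho_K)$. For every $\alpha$, Proposition~\ref{prop:restricted}(b), Corollary~\ref{coro:loss} and Theorem~\ref{thm:rate} give
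\[
\frac{J_K}{1-\rho_K}\ge\frac{\sigma^2n^q}{8}\quad\text{for scalar gains},\qquad
\frac{J_K}{1-\rho_K}\ge\frac{\sigma^2n}{8}\quad\text{for all gains}.
\]
For $\alpha\mu\le1$, Theorem~\ref{thm:fast} with $\eta=\frac14$ gives a symmetric Kalman gain with $J_K/(1-\rho_K)\le C_q\sigma^2n$, where $C_q$ depends only on $q$. So blocks of size $\lceil8(q+1)\rceil$ suffice to be optimal up to a constant, and to beat every tuning of heavy ball by a factor of order $n^{q-1}$.

\section{Conclusions}\label{sec:conclusion}
On quadratics with additive noise and constant parameters, one trace inequality describes all the variance reduction that KGD can achieve. The filter adds almost nothing to the total effective sample size of SGD, but a matrix gain can move that sample size to the directions that matter for the loss. Our bounds do not cover gains that oscillate in time or depend on the observed gradients. It is also open whether the gains constructed here can be learned efficiently during a run.

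\begin{thebibliography}{99}
\bibitem[Chak et al.(2021)]{chak} Chak, M., Kantas, N., Leli\`evre, T., \& Pavliotis, G. A. (2021). Optimal friction matrix for underdamped Langevin sampling. arXiv:2112.06844.
\bibitem[Devraj et al.(2018)]{devraj} Devraj, A. M., Bu\v{s}i\'c, A., \& Meyn, S. P. (2018). Optimal matrix momentum stochastic approximation and applications to Q-learning. arXiv:1809.06277.
\bibitem[Fillmore(1969)]{fillmore} Fillmore, P. A. (1969). On similarity and the diagonal of a matrix. \emph{American Mathematical Monthly}, 76.
\bibitem[Fisher \& Fuller(1958)]{fisher} Fisher, M. E., \& Fuller, A. T. (1958). On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proceedings of the Cambridge Philosophical Society}, 54.
\bibitem[Freitas \& Lancaster(1999)]{freitas} Freitas, P., \& Lancaster, P. (1999). On the optimal value of the spectral abscissa for a system of linear oscillators. \emph{SIAM Journal on Matrix Analysis and Applications}, 21.
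\bibitem[Gadat et al.(2018)]{gadat} Gadat, S., Panloup, F., \& Saadane, S. (2018). Stochastic heavy ball. \emph{Electronic Journal of Statistics}, 12.
\bibitem[Gitman et al.(2019)]{gitman} Gitman, I., Lang, H., Zhang, P., \& Xiao, L. (2019). Understanding the role of momentum in stochastic gradient methods. \emph{NeurIPS}.
\bibitem[Hotz \& Skelton(1987)]{hotz} Hotz, A., \& Skelton, R. E. (1987). Covariance control theory. \emph{International Journal of Control}, 46.
\bibitem[Leli\`evre et al.(2013)]{lelievre} Leli\`evre, T., Nier, F., \& Pavliotis, G. A. (2013). Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. \emph{Journal of Statistical Physics}, 152.
\bibitem[Mandt et al.(2017)]{mandt} Mandt, S., Hoffman, M. D., \& Blei, D. M. (2017). Stochastic gradient descent as approximate Bayesian inference. \emph{Journal of Machine Learning Research}, 18.
\bibitem[Mohammadi et al.(2022)]{mohammadi} Mohammadi, H., Razaviyayn, M., \& Jovanovi\'c, M. R. (2022). Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.
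\bibitem[Orr \& Leen(1997)]{orr} Orr, G. B., \& Leen, T. K. (1997). Using curvature information for fast stochastic search. \emph{Advances in Neural Information Processing Systems}, 9.
\bibitem[Pelletier(1998)]{pelletier} Pelletier, M. (1998). Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. \emph{Annals of Applied Probability}, 8.
\bibitem[Polyak \& Juditsky(1992)]{polyak} Polyak, B. T., \& Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30.
\bibitem[Truxal(1955)]{truxal} Truxal, J. G. (1955). \emph{Automatic Feedback Control System Synthesis}. McGraw-Hill.
\bibitem[Van Scoy \& Lessard(2021)]{vanscoy} Van Scoy, B., \& Lessard, L. (2021). The speed-robustness trade-off for first-order methods with additive gradient noise. arXiv preprint.
\bibitem[Vuckovic(2018)]{vuckovic} Vuckovic, J. (2018). Kalman gradient descent: Adaptive variance reduction in stochastic optimization. arXiv:1810.12273.
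\bibitem[Yaida(2019)]{yaida} Yaida, S. (2019). Fluctuation-dissipation relations for stochastic gradient descent. \emph{ICLR}.
\bibitem[Yuan et al.(2016)]{yuan} Yuan, K., Ying, B., \& Sayed, A. H. (2016). On the influence of momentum acceleration on online learning. \emph{Journal of Machine Learning Research}, 17.
\end{thebibliography}

\newpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Lower Bound Proofs}\label{app:lower}
With the filter \eqref{eq:filter}, the state $z_t=(x_t,w_t)$ satisfies $z_{t+1}=Az_t+\calB\xi_t$, where
\[
A=\begin{bmatrix}I-\alpha K_0H&-\alpha C\\BH&F\end{bmatrix},\qquad
\calB=\begin{bmatrix}-\alpha K_0\\B\end{bmatrix}.
\]

\begin{mylemma}\label{lem:sumrule}
Under the hypotheses of Theorem~\ref{thm:filters}, let $p_1,\dots,p_{n+d}$ be the eigenvalues of $A$. Then $X>0$, no zero equals $1$, and
\[
\tr(X^{-1}\Sigma_*)\le\sum_{i=1}^{n+d}\frac{1+p_i}{1-p_i}=\frac2\alpha\tr H^{-1}-n+\sum_{j=1}^d\frac{1+\zeta_j}{1-\zeta_j}.
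\]
The inequality is an equality if $d=0$.
\end{mylemma}
\begin{proof}
The stationary covariance $\calP$ of $z_t$ solves
\begin{equation}\label{eq:lyap}
\calP-A\calP A^T=\calB\Sigma\calB^T.
\end{equation}
We first check that $(A,\calB)$ is controllable, which implies $\calP>0$. Suppose a complex row vector $[a,b]$ satisfies $[a,b]A=p[a,b]$ and $[a,b]\calB=0$, where $p$ is an eigenvalue of $A$. The first block of $[a,b]A$ is $a+[a,b]\calB H=a$. Since $p\ne1$, we get $a=0$. Then $bF=pb$ and $bB=0$, so $b=0$ by controllability of $(F,B)$.

Let $\calR=(I-A)^{-1}$. The first block column of $I-A$ is $-\calB H$, so $\calR\calB=-[H^{-1},0]^T$. Multiply \eqref{eq:lyap} by $\calR$ on the left and $\calR^T$ on the right, and use $\calR A=\calR-I$:
\[
\calR\calP+\calP\calR^T-\calP=\diag(\Sigma_*,0).
\]
Multiplying by $\calP^{-1}$ and taking the trace gives
\[
\tr\big((\calP^{-1})_{11}\Sigma_*\big)=2\tr\calR-(n+d)=\sum_i\frac{1+p_i}{1-p_i}.
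\]
The block $(\calP^{-1})_{11}$ is the inverse of a Schur complement, and that complement is at most $\calP_{11}=X$. So $(\calP^{-1})_{11}\ge X^{-1}$, with equality if $d=0$.

Finally, $I-A$ and both of its diagonal blocks are invertible. Hence both Schur complements are invertible, and their inverses are the diagonal blocks of $\calR$. These complements are
\[
\alpha K_0H+\alpha C(I-F)^{-1}BH=\alpha H,\qquad I-F+BK_0^{-1}C=I-Z.
\]
Thus $\tr\calR=\tr(\alpha H)^{-1}+\tr(I-Z)^{-1}$, which gives the stated identity.
\end{proof}

\begin{mycoro}\label{coro:kgd}
Under Assumption~\ref{assump:main}, let $K$ be stabilizing, and let $p_1,\dots,p_{2n}$ be the eigenvalues of the transition matrix of \eqref{eq:kgd}. Then $X_K>0$ and
\[
\tr(X_K^{-1}\Sigma_*)\le\sum_{i=1}^{2n}\frac{1+p_i}{1-p_i}=\frac2\alpha\tr H^{-1}.
\]
In particular, $\rho_K\ge(1-\alpha h)/(1+\alpha h)$.
\end{mycoro}
\begin{proof}
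Apply Lemma~\ref{lem:sumrule} with $w_t=v_t$, $F=C=I-K$ and $B=K_0=K$. Assumption~\ref{assump:filter} holds because $K$ is invertible, and we have $d=n$ and $Z=0$. The sum equals $2n/(\alpha h)$, and each of its $2n$ terms has modulus at most $(1+\rho_K)/(1-\rho_K)$.
\end{proof}

We next rewrite KGD in terms of midpoints. Let $K$ be invertible, set $x_{-1}=x_0+\alpha v_0$, and define
\[
\bar x_t=\tfrac12(x_t+x_{t-1}),\qquad d_t=x_t-x_{t-1},\qquad M=K^{-1}-\tfrac12I-\tfrac\alpha4H.
\]
Since $d_t=-\alpha v_t$, the recursion \eqref{eq:kgd} says that $K^{-1}(d_{t+1}-d_t)+d_t+\alpha Hx_t=-\alpha\xi_t$. Equivalently,
\begin{equation}\label{eq:mid}
\bar x_{t+1}-\bar x_t=\frac{d_{t+1}+d_t}{2},\qquad
M(d_{t+1}-d_t)+\frac{d_{t+1}+d_t}{2}+\alpha H\frac{\bar x_{t+1}+\bar x_t}{2}=-\alpha\xi_t.
\end{equation}

\begin{mylemma}\label{lem:mid}
Let $K$ be stabilizing, and let $\bar X,V,\Theta$ be the limits of $E[\bar x_t\bar x_t^T]$, $E[d_td_t^T]$ and $E[d_t\bar x_t^T]$. Then $M$ is invertible and $X_K=\bar X+V/4$. Moreover, $(\bar X,V,\Theta)$ is the unique solution with $\bar X,V$ symmetric of
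\begin{equation}\label{eq:moments}
\Theta=-\Theta^T,\qquad MV=\alpha H\bar X+\Theta,\qquad H\bar X+\bar XH+M\Theta H+(M\Theta H)^T=\alpha\Sigma.
\end{equation}
\end{mylemma}
\begin{proof}
For $z_t=(\bar x_t,d_t)$, equation \eqref{eq:mid} reads
\[
(\calM-\tfrac12\calF)z_{t+1}=(\calM+\tfrac12\calF)z_t-\begin{bmatrix}0\\\alpha\xi_t\end{bmatrix},\qquad
\calM=\begin{bmatrix}I&0\\0&M\end{bmatrix},\quad\calF=\begin{bmatrix}0&I\\-\alpha H&-I\end{bmatrix}.
\]
The matrix $\calM-\frac12\calF$ is invertible, since the Schur complement of its first block is $K^{-1}$. A nonzero vector in the kernel of $\calM$ would be an eigenvector of the transition matrix with eigenvalue $-1$, so $M$ is invertible. Taking covariances, the Lyapunov equation for the stationary covariance $\calP$ of $z_t$ is equivalent to
\[
\calF\calP\calM^T+\calM\calP\calF^T+\diag(0,\alpha^2\Sigma)=0.
\]
It has a unique solution by stability. Its $(1,1)$ and $(2,1)$ blocks are the first two equations in \eqref{eq:moments}. Its $(2,2)$ block is $\alpha M\Theta H+\alpha(M\Theta H)^T+MV+VM^T=\alpha^2\Sigma$, which becomes the third equation on substituting for $MV$. Finally, $x_t=\bar x_t+d_t/2$ and $\Theta+\Theta^T=0$ give the formula for $X_K$.
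\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:restricted}]
By Lemma~\ref{lem:mid} we have $X_K\ge\bar X$, and $\tr(S\Theta)=0$ for every symmetric $S$.
\begin{enumerate}[(a)]
\item Here $M$ is symmetric. Multiplying the last equation of \eqref{eq:moments} by $H^{-1}$ and taking the trace gives $2\tr\bar X=\alpha\tr(H^{-1}\Sigma)$.
\item Here $HM$ is symmetric, so the trace of the same equation is $2\tr(H\bar X)=\alpha\tr\Sigma$. For the rate, take a common eigenvector of $K$ and $H$ whose $H$-eigenvalue is $\mu$, and apply Corollary~\ref{coro:kgd} to the one-dimensional system along it.
\item By Lemma~\ref{lem:gains}, $K\Sigma$ is symmetric. Hence so are $K^{-1}\Sigma$, $M\Sigma$ and $M^{-1}\Sigma$. Therefore $\bar X=\frac\alpha2H^{-1}\Sigma$, $V=\frac{\alpha^2}{2}M^{-1}\Sigma$, $\Theta=0$ is the solution of \eqref{eq:moments}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Attainment Proofs}\label{app:attain}
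The plan is to choose a small gain for which KGD consists of $n$ weakly damped oscillators with distinct frequencies. The variance of each oscillator is then its noise input divided by its damping. We need a basis in which all these ratios equal one, and we need the resulting gain to be a Kalman gain. The next two lemmas provide both properties.

\begin{mylemma}\label{lem:basis}
Let $\Gamma\in\R^{n\times n}$ have only real positive eigenvalues, and let $S$ be symmetric with $\tr S=\tr\Gamma$. There is an orthogonal $U$ such that $U^T\Gamma U$ and $U^TSU$ have the same diagonal, and all leading principal minors of $U^T\Gamma U$ are positive.
\end{mylemma}
\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. By Schur's theorem, $\Gamma$ is upper triangular in some orthonormal basis $q_1,\dots,q_n$, with diagonal entries $\gamma_i>0$. Let $\phi(w)=w^T(\Gamma-S)w$. Since $\sum_i\phi(q_i)=0$, there is an $i<n$ with $\phi(q_i)\phi(q_{i+1})\le0$. Changing the sign of $q_{i+1}$ if necessary, we may assume that $b:=q_i^T\Gamma q_{i+1}\le0$.

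By continuity, $\phi(w)=0$ for some $w=q_i\cos\vartheta+q_{i+1}\sin\vartheta$ with $0\le\vartheta\le\pi/2$. The vector $w'=-q_i\sin\vartheta+q_{i+1}\cos\vartheta$ satisfies
\[
w'^T\Gamma w'=\gamma_i\sin^2\vartheta+\gamma_{i+1}\cos^2\vartheta-b\sin\vartheta\cos\vartheta>0.
\]
In the orthonormal basis $q_1,\dots,q_{i-1},w',q_{i+2},\dots,q_n$ of $w^\perp$, the compression of $\Gamma$ is therefore upper triangular with positive diagonal. It has the same trace as the compression of $S$, because $\phi(w)=0$. Apply the induction hypothesis on $w^\perp$ and append $w$ as the last basis vector. The one remaining minor is $\det\Gamma>0$.
\end{proof}

\begin{mylemma}[\citealp{fisher}]\label{lem:ff}
If all leading principal minors of $\Gamma\in\R^{n\times n}$ are positive, there is a matrix $\Omega=\diag(\omega_1,\dots,\omega_n)$ with $\omega_1>\dots>\omega_n>0$ such that $\Omega^2\Gamma$ has $n$ distinct positive eigenvalues.
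\end{mylemma}
\begin{proof}
The case $n=1$ is trivial. Choose $\omega_1,\dots,\omega_{n-1}$ by induction. For $\omega_n=0$, the matrix $\Omega^2\Gamma$ has $n-1$ distinct positive eigenvalues and the eigenvalue $0$. For small $\omega_n>0$ the eigenvalues stay real and distinct, and $n-1$ of them stay positive. The last is positive because the determinant is.
\end{proof}

We treat constant and vanishing stepsizes together. For $K=\alpha G$, the state $z_t=(x_t,v_t)$ satisfies $z_{t+1}=(I+\alpha\calA_\alpha)z_t+\alpha\calB_\alpha\xi_t$, where
\[
\calA_\alpha=\begin{bmatrix}-\alpha GH&\alpha G-I\\GH&-G\end{bmatrix},\qquad
\calB_\alpha=\begin{bmatrix}-\alpha G\\G\end{bmatrix}.
\]
For $\alpha\ge0$, call $G$ \textbf{$\alpha$-stable} if $2\operatorname{Re}s+\alpha|s|^2<0$ for every eigenvalue $s$ of $\calA_\alpha$. In that case
\begin{equation}\label{eq:delta}
\calA_\alpha\calP+\calP\calA_\alpha^T+\alpha\calA_\alpha\calP\calA_\alpha^T+\calB_\alpha\Sigma\calB_\alpha^T=0
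\end{equation}
has a unique solution, whose upper left block we denote by $Y_\alpha(G)$. For $\alpha>0$, the matrix $G$ is $\alpha$-stable exactly when $\alpha G$ is stabilizing, and then $X_{\alpha G}=\alpha Y_\alpha(G)$.

\begin{myprop}\label{prop:attain}
Let $\alpha\ge0$, and let $Y>0$ satisfy $\tr(Y^{-1}\Sigma_*)=2\tr H^{-1}$. There is a matrix $G$ with distinct positive eigenvalues such that $\veps^2G$ is $\alpha$-stable for all small $\veps>0$ and $Y_\alpha(\veps^2G)=Y+\calO(\veps)$. If $Y$ is a multiple of $H^{-1}$, then $G$ is symmetric.
\end{myprop}

By Lemma~\ref{lem:gains}, $\alpha\veps^2G$ is a Kalman gain for $\alpha>0$ and small $\veps$. Taking $Y=X/\alpha$ therefore proves Theorem~\ref{thm:main}(b).

\begin{proof}
The matrices $Y^{-1/2}H^{-1}Y^{1/2}$ and $\frac12Y^{-1/2}\Sigma_*Y^{-1/2}$ have equal traces, and the first has positive eigenvalues. Take $U$ from Lemma~\ref{lem:basis} and put
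\[
T=Y^{1/2}U,\qquad\Gamma=T^{-1}H^{-1}T,\qquad S=\tfrac12T^{-1}\Sigma_*T^{-T}.
\]
Then $TT^T=Y$ and $\Gamma_{kk}=S_{kk}>0$ for all $k$. Take $\Omega$ from Lemma~\ref{lem:ff} and define
\[
G=T\Omega^2\Gamma T^{-1}=T\Omega^2T^{-1}H^{-1}.
\]
This matrix has distinct positive eigenvalues. If $Y=cH^{-1}$, then $G=c^{-1}T\Omega^2T^T$ is symmetric.

Form $\calA_\alpha$ and $\calB_\alpha$ with $\veps^2G$ in place of $G$, and change coordinates by $x=Ty$ and $v=-\veps T\Omega u$. In the coordinates $(y,u)$,
\[
\calA_\alpha=\veps\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix}-\veps^2\begin{bmatrix}\alpha\Omega^2&0\\0&\Omega\Gamma\Omega\end{bmatrix}+\calO(\veps^3),\qquad
\calB_\alpha\Sigma\calB_\alpha^T=\veps^2\begin{bmatrix}0&0\\0&2\Omega S\Omega\end{bmatrix}+\calO(\veps^3).
\]
The skew-symmetric leading matrix has the $2n$ simple eigenvalues $\pm i\omega_k$. Its eigenvectors $(e_k,\pm ie_k)/\sqrt2$ are the columns of a unitary matrix $V_0$, and we index them by $j=(k,\pm)$. By first-order perturbation of simple eigenvalues, $\calA_\alpha$ is diagonalized by a matrix $V_\veps=V_0+\calO(\veps)$ and has eigenvalues
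\[
s_j=\pm i\veps\omega_k-\tfrac12\veps^2\omega_k^2(\alpha+\Gamma_{kk})+\calO(\veps^3).
\]
It follows that
\begin{equation}\label{eq:damp}
2\operatorname{Re}s_j+\alpha|s_j|^2=-\veps^2\omega_k^2\Gamma_{kk}+\calO(\veps^3),
\end{equation}
so $\veps^2G$ is $\alpha$-stable for small $\veps$.

Put $\hat\calP=V_\veps^{-1}\calP(V_\veps^{-1})^*$ and $\hat C=V_\veps^{-1}\calB_\alpha\Sigma\calB_\alpha^T(V_\veps^{-1})^*$. Equation \eqref{eq:delta} becomes
\[
\hat\calP_{jl}=-\frac{\hat C_{jl}}{s_j+\bar s_l+\alpha s_j\bar s_l}.
\]
For $j\ne l$ the numerator is $\calO(\veps^2)$ and the denominator has exact order $\veps$. For $j=l$ the numerator is $\veps^2\omega_k^2S_{kk}+\calO(\veps^3)$ and the denominator is \eqref{eq:damp}. Since $S_{kk}=\Gamma_{kk}$, we obtain $\hat\calP=I+\calO(\veps)$. Hence $\calP=I+\calO(\veps)$ in the coordinates $(y,u)$, and $Y_\alpha(\veps^2G)=TT^T+\calO(\veps)$.
\end{proof}

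\subsection{Speed Proofs}\label{app:speed}
We use the following family of symmetric gains. Let $\gamma$ be the average eigenvalue of $(\alpha H)^{-1}$. By Lemma~\ref{lem:basis} with $S=\gamma I$, there is an orthogonal $U$ such that all diagonal entries of $\Gamma=U^T(\alpha H)^{-1}U$ equal $\gamma$. Put $T=H^{-1/2}U$, so that $T^THT=I$ and $T^TT=\alpha\Gamma$. Given $N>0$, define $K>0$ by
\[
\alpha^{-1}T^TK^{-1}T=N+\tfrac12\Gamma+\tfrac14I.
\]
By Lemma~\ref{lem:gains}, $K$ is a Kalman gain if $K^{-1}>I$, that is, if
\begin{equation}\label{eq:iskalman}
N-\tfrac12\Gamma+\tfrac14I>0.
\end{equation}
Write $x_t=Ty_t$, so that $f(x_t)=\frac12\|y_t\|^2$. From now on $\bar y_t=\frac12(y_t+y_{t-1})$ and $d_t=y_t-y_{t-1}$. Since $T^TMT=\alpha N$, equation \eqref{eq:mid} becomes
\begin{equation}\label{eq:normal}
\bar y_{t+1}-\bar y_t=\frac{d_{t+1}+d_t}{2},\qquad
N(d_{t+1}-d_t)+\Gamma\frac{d_{t+1}+d_t}{2}+\frac{\bar y_{t+1}+\bar y_t}{2}=\chi_t,
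\end{equation}
where $\chi_t=-T^T\xi_t$. If $\Sigma=\sigma^2H$, then $\Cov(\chi_t)=\sigma^2I$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The lower bound is trivial if $\rho_K\ge1$, and otherwise it is in Corollary~\ref{coro:kgd}. Now let $\gamma=1/(\alpha h)>1$. Let $\Delta$ be the upper triangular matrix with $\Delta+\Delta^T=\Gamma$, whose diagonal entries all equal $\gamma/2$, and take $N=\Delta^T\Delta$. The left side of \eqref{eq:iskalman} is $(\Delta-\frac12I)^T(\Delta-\frac12I)$, which is positive definite because $\gamma\ne1$. As a second-order recursion in $y_t$, equation \eqref{eq:normal} has the characteristic matrix polynomial
\[
(p-1)^2N+\frac{p^2-1}{2}\Gamma+\frac{(p+1)^2}{4}I=\Big[(p-1)\Delta^T+\frac{p+1}{2}I\Big]\Big[(p-1)\Delta+\frac{p+1}{2}I\Big].
\]
Both factors are triangular, so the determinant vanishes only at $p=\frac{\gamma-1}{\gamma+1}=\frac{1-\alpha h}{1+\alpha h}$.
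\end{proof}

\begin{proof}[Proof of \eqref{eq:2d}]
In the coordinates $y$, the last two equations of \eqref{eq:moments} are $NV=\bar Y+\Gamma\Theta$ and $\Gamma\bar Y+\bar Y\Gamma+N\Theta-\Theta N=\sigma^2I$. For $n=2$ we may take
\[
\Gamma=\gamma\begin{bmatrix}1&c\\c&1\end{bmatrix},\qquad N=\frac{\gamma^2}{4}\begin{bmatrix}1&2c\\2c&1+4c^2\end{bmatrix}.
\]
Substitution shows that the solution is
\begin{gather*}
\bar Y=\frac{\sigma^2}{2\gamma}\begin{bmatrix}1+c^2+2c^4&-c-c^3\\-c-c^3&1+c^2\end{bmatrix},\qquad
\Theta=\frac{\sigma^2c^3}{\gamma^2}\begin{bmatrix}0&1\\-1&0\end{bmatrix},\\
V=\frac{2\sigma^2}{\gamma^3}\begin{bmatrix}1+7c^2+10c^4&-3c-5c^3\\-3c-5c^3&1+3c^2\end{bmatrix}.
\end{gather*}
Now use $J_K=\frac12\tr(\bar Y+V/4)$ and $J_*=\sigma^2/(2\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We partition the spectrum, choose a gain on each part, construct a Lyapunov matrix, and then bound the mean and the variance.
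\begin{enumerate}
\item \emph{Partition.} Let $\gamma_i=1/(\alpha\lambda_i)$. These numbers are non-increasing, their average is $\bar\gamma=1/(\alpha h)$, and $\gamma_1=1/(\alpha\mu)\ge1$. Put $m=\max\{1,\lfloor\eta n\mu/h\rfloor\}$ and group the indices by their residue modulo $m$. Since $m\ge\eta n\mu/(2h)$, each block has size at most $\lceil n/m\rceil\le D$. We claim that the average $\gamma$ of the $\gamma_i$ in any block satisfies
\begin{equation}\label{eq:avg}
\gamma\ge\frac{1-\eta}{1+\eta}\bar\gamma\ge\frac{\bar\gamma}{2}\ge\frac{\gamma_1}{\eta D}.
\end{equation}
Only the first inequality needs proof, and only for $m\ge2$. In that case $m\le\eta n\mu/h$, so $\gamma_1\le\eta n\bar\gamma/m$ and $1\le\eta n/m$. By monotonicity, the block sums satisfy $s_1\ge\dots\ge s_m\ge s_1-\gamma_1$. Each sum is therefore at least $(1-\eta)n\bar\gamma/m$. Each block has at most $(1+\eta)n/m$ elements, which proves the claim.

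\item \emph{Gain.} Fix a block, of size $r\le D$ and average $\gamma$. Apply the construction at the start of this subsection to the restriction of $H$ to the corresponding eigenvectors. Then $\|\Gamma\|\le\gamma_1$, and $|\Gamma_{jk}|\le\gamma$ because $\Gamma>0$. Choose
\[
\tau=2D\gamma_1/\eta,\qquad N=\tau^2\diag(1^2,2^2,\dots,r^2),\qquad\Omega=N^{-1/2}.
\]
Condition \eqref{eq:iskalman} holds because $\tau^2\ge\gamma_1$. For $z_t=(\bar y_t,\Omega^{-1}d_t)$, equation \eqref{eq:normal} reads
\[
z_{t+1}-z_t=\calA\frac{z_{t+1}+z_t}{2}+\begin{bmatrix}0\\\Omega\chi_t\end{bmatrix},\qquad
\calA=\begin{bmatrix}0&\Omega\\-\Omega&-\Omega\Gamma\Omega\end{bmatrix}.
\]
Here $\|\calA\|\le1/\tau+\gamma_1/\tau^2\le\eta$. With $\calR=(I-\calA/2)^{-1}$ and $A=\calR(I+\calA/2)$, we have $z_{t+1}=Az_t+\calR(0,\Omega\chi_t)$.

\item \emph{Lyapunov matrix.} Define $L\in\R^{r\times r}$ by
\[
L_{kk}=-\frac{\eta\gamma}{N_{kk}},\qquad L_{jk}=\frac{2\Gamma_{jk}}{N_{jj}-N_{kk}}\quad(j\ne k).
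\]
Comparing entries gives
\[
L+L^T=-2\eta\gamma\Omega^2,\qquad LN+NL^T+2\Gamma=2(1-\eta)\gamma I.
\]
Since $|j^2-k^2|\ge\max\{j,k\}$ for $j\ne k$, every entry of $\Omega^{-1}L$ and of $L\Omega^{-1}$ has modulus at most $2\gamma/\tau$. Both matrices thus have norm at most $2D\gamma/\tau=\eta\gamma/\gamma_1\le\eta$. Hence
\[
\Pi:=\begin{bmatrix}I&L\Omega^{-1}\\\Omega^{-1}L^T&I\end{bmatrix}\quad\text{satisfies}\quad(1-\eta)I\le\Pi\le(1+\eta)I.
\]
Using the two identities for $L$, and then $\|\Omega^{-1}L\Gamma\|\le\eta\gamma$, we find
\begin{equation}\label{eq:W}
\calW:=-(\calA\Pi+\Pi\calA^T)=\begin{bmatrix}2\eta\gamma\Omega^2&L\Gamma\Omega\\\Omega\Gamma L^T&2(1-\eta)\gamma\Omega^2\end{bmatrix}
\ge\gamma\begin{bmatrix}\eta\Omega^2&0\\0&(2-3\eta)\Omega^2\end{bmatrix}.
\end{equation}
The definitions of $A$ and $\calR$ also give $\Pi-A\Pi A^T=\calR\calW\calR^T$.

\item \emph{Mean.} By \eqref{eq:W} and \eqref{eq:avg}, $\calW\ge\eta\gamma(D\tau)^{-2}I\ge2\delta I$. Therefore
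\[
\Pi-A\Pi A^T\ge\frac{2\delta}{(1+\eta/2)^2(1+\eta)}\Pi\ge\delta\Pi,
\]
and so $\|A^t\|^2\le\frac{1+\eta}{1-\eta}(1-\delta)^t$. This holds in every block, which gives $\rho_K^2\le1-\delta$. We have $y_t=[I,\Omega/2]z_t$ with $\|[I,\Omega/2]\|^2\le1+\eta^2/16$, and $z_0=(y_0,0)$ because $v_0=0$. Hence $\|E[y_t]\|^2\le2e^{-\delta t}\|y_0\|^2$.

\item \emph{Variance.} By \eqref{eq:W}, the noise added to $z_t$ in one step has covariance
\[
\sigma^2\calR\diag(0,\Omega^2)\calR^T\le\frac{\sigma^2}{(2-3\eta)\gamma}(\Pi-A\Pi A^T).
\]
By induction, $\Cov(z_t)\le\frac{\sigma^2}{(2-3\eta)\gamma}\Pi$ for all $t$. Together with \eqref{eq:avg}, this gives
\[
\tfrac12\tr\Cov(y_t)\le\frac{r\sigma^2}{4\bar\gamma}\cdot\frac{(1+\eta)^2(1+\eta^2/16)}{(1-\eta)(1-3\eta/2)}\le\frac{r\sigma^2}{4\bar\gamma}(1+10\eta).
\]
The last step holds because the fraction in $\eta$ is convex on $[0,\frac14]$, equals $1$ at $0$, and is below $3.5$ at $\frac14$. Summing the mean and variance bounds over the blocks completes the proof, since $n\sigma^2/(4\bar\gamma)=J_*$.\qedhere
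\end{enumerate}
\end{proof}

\subsection{Non-Convex Proofs}\label{app:local}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
A matrix $G$ is admissible exactly when it is $0$-stable. Let $\calP$ solve \eqref{eq:delta} with $\alpha=0$, and put $Y_G=Y_0(G)$. We prove (b) first, since it includes the claim that $Y_G>0$.

\emph{Part (b).} For small $\alpha>0$ the matrix $G$ is $\alpha$-stable, and $Y_\alpha(G)\to Y_G$ as $\alpha\to0$ because \eqref{eq:delta} is nonsingular at $\alpha=0$. Theorem~\ref{thm:main}(a) gives $\tr(Y_\alpha(G)^{-1}\Sigma_*)\le2\tr H^{-1}$. In particular $Y_\alpha(G)\ge\Sigma_*/(2\tr H^{-1})$. So $Y_G>0$, and the inequality passes to the limit.

\emph{Part (a).} We use the following standard fact. If $u_t\ge0$ and $u_{t+1}\le(1-c\alpha_t)u_t+\calO(\alpha_t^2)$ with $c>0$, then $u_t=\calO(\alpha_t)$, and the same holds with $o$ in place of $\calO$. Indeed, $\alpha_{t+1}=\alpha_t+o(\alpha_t^2)$ since $\theta<1$. So $a_t=u_t/\alpha_t$ eventually satisfies $a_{t+1}\le(1-c\alpha_t/2)a_t+\calO(\alpha_t)$, respectively with $o(\alpha_t)$, and $\sum_t\alpha_t=\infty$.

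Write $\nabla f(x)=Hx+r(x)$, where $\|r(x)\|=\calO(\|x\|^2)$ near $0$. With $A_t=I+\alpha_t\calA_{\alpha_t}$, the state $z_t=(x_t,v_t)$ satisfies
\[
z_{t+1}=A_tz_t+\alpha_t\calB_{\alpha_t}(\xi_t+r(x_t)).
\]
By Lyapunov's theorem, after a fixed linear change of coordinates we have $\calA_0+\calA_0^T<0$. In these coordinates there is $c>0$ with $\|A_t\|\le1-2c\alpha_t$ for all $t$, once $t_0$ is large. Choose $b,C>0$, independent of $t_0$, such that $\|\calB_{\alpha_t}r(x)\|\le C\|z\|^2\le c\|z\|$ whenever $\|z\|\le b$. Let $\nu$ be the first time at which $\|z_t\|>b$. On the event $\{t<\nu\}$,
\begin{equation}\label{eq:drift}
E\big[\|z_{t+1}\|^2\mid\xi_0,\dots,\xi_{t-1}\big]\le(1-c\alpha_t)\|z_t\|^2+C'\alpha_t^2,
\end{equation}
with $C'$ independent of $t_0$. Stopping at $\nu$ gives $b^2\Pr(\nu<\infty)\le\|z_0\|^2+C'\sum_t\alpha_t^2$. Hence $\mathcal E=\{\nu=\infty\}$ has probability at least $1-\veps$ for small $z_0$ and large $t_0$. Inequality \eqref{eq:drift} and the fact above also give $E[\|z_t\|^21_{t<\nu}]=\calO(\alpha_t)$.

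Define $\tilde z_0=0$ and $\tilde z_{t+1}=A_t\tilde z_t+\alpha_t\calB_{\alpha_t}\xi_t$. Then $u_t=E[\|z_t-\tilde z_t\|1_{t<\nu}]$ satisfies
\[
u_{t+1}\le(1-2c\alpha_t)u_t+C\alpha_tE[\|z_t\|^21_{t<\nu}],
\]
so $u_t=\calO(\alpha_t)$. Next, by \eqref{eq:delta} with $\alpha=0$, the matrix $\Xi_t=\Cov(\tilde z_t)-\alpha_t\calP$ satisfies $\Xi_{t+1}=A_t\Xi_tA_t^T+o(\alpha_t^2)$. Hence $\|\Xi_t\|=o(\alpha_t)$. We take $\tilde x_t$ to be the $x$-component of $\tilde z_t$.

\emph{Part (c).} Proposition~\ref{prop:attain} with $\alpha=0$ approximates $Y$ by matrices $Y_G$ with $G=U\Lambda U^{-1}$ admissible and $\Lambda$ positive and diagonal. For such a $G$ and large $t_0$, put
\[
R=UU^T,\qquad P_t=U\alpha_t\Lambda(I-\alpha_t\Lambda)^{-1}U^T,\qquad Q_t=P_{t+1}-\alpha_tU\Lambda U^T.
\]
These matrices solve \eqref{eq:riccati} with $K_t=\alpha_tG$. We have $Q_t>0$ provided that $1/\alpha_{t+1}-1/\alpha_t$ is less than the smallest diagonal entry of $\Lambda$. Since $\theta<1$, this holds for all $t$ once $t_0$ is large.
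\end{proof}

\end{document}
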